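\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,cite,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}[1]{{\rm col}\left(#1\right)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Linear Springs Approximate Every Finite-Time Passive Interaction
of a Six-Axis Manipulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity is required of impedance controllers because the environment is
unknown. For nonlinear controllers, however, the arguments for its
necessity rely on abstract environments. This paper shows that ordinary
springs are enough. We consider a rigid payload moving in six degrees of
freedom under causal, locally Lipschitz closed-loop dynamics that are
affine in the external wrench. Every interaction with a passive
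environment, of finite duration and bounded wrench, can then be
approximated by finitely many identical, prestressed linear springs tied
between the ground and three points of the payload. The springs obey the
same strict bound on available energy as the environment. One set of
springs serves a whole bounded family of interactions, the choice among
them being made by a small shift of the initial position. Consequently,
the largest energy that a controller can deliver is the same for arbitrary
passive environments, for springs, and for weightless heavy payloads
carried on spring mounts. For smooth time-invariant closed loops, every
smooth energy-generating cycle that satisfies a nonresonance condition is
also approximated by an exact periodic motion against springs and linear
dampers. No bound on the number of springs is obtained.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

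An impedance controller \cite{Hogan} prescribes how a manipulator responds
to contact, and it is expected to remain stable whatever the manipulator
touches. Colgate and Hogan \cite{Colgate-Hogan} showed that a linear
time-invariant manipulator is stable against all passive environments
exactly when it is passive. On one axis, springs and masses already
provide the worst cases. The criterion is persuasive because these test
environments are so ordinary. It is also restrictive, and non-passive
designs have been developed for limited sets of environments
\cite{Buerger-Hogan}.

A manipulator that moves a heavy payload in six degrees of freedom is not
linear. Aghili \cite{Aghili} showed how to impose general nonlinear target
impedances on such a system when the wrist sensor also registers the
inertial forces of the payload. For contact stability, that work refers to
linear analyses. This raises a basic question. Can a nonlinear controller
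give up passivity and still be safe against the elastic fixtures and
elastically mounted payloads that it will meet?

Existing converse theorems do not answer it. Stramigioli
\cite{Stramigioli} constructed, for a given non-passive system, a passive
dynamical system that extracts an arbitrarily large energy from it. Khong
and van der Schaft \cite{Khong} proved finite-gain converses for a class of
linear time-varying maps tested against all nonlinear passive maps. Neither
work realizes the environment by mechanical components, and whether
passivity should be demanded is still debated \cite{Califano}. The
synthesis of spring systems has mainly concerned linearized behavior: the
stiffness matrix at one pose \cite{Huang-Schimmels}, or the response of a
network at one frequency \cite{Milton-Seppecher}. Tao \cite{Tao}
characterized the compact nonsingular flows that embed in a potential well,
with both the potential and the dimension chosen freely. Here the dimension
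and the closed-loop dynamics are given, and the potential must come from
Hooke's law.

The purpose of this paper is to prove that linear springs can imitate any
passive environment over a finite time. The closed loop may be nonlinear,
time-varying, adaptive, delayed or sampled, provided that it satisfies the
Lipschitz hypothesis of Assumption~\ref{as:model}. The environment may have
friction, inertia or memory, provided that its wrench is bounded. The
springs are identical, and the imitation is achieved through the placement
of their anchors. This is not a density theorem for force fields: the
energy $S$ of springs attached to one point satisfies $\Delta^2S\ge0$, so
general potentials cannot be approximated on any open set. Our main
observation is that the obstruction costs a force error of only
$O(r^{3/2})$ within distance $r$ of a path. That is too little to push the
payload out of this neighborhood. Two of our tools are borrowed. Extending
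a potential from prescribed trajectories is a classical device, used for
example in \cite{Tao}. Passing from a neighborhood of a curve to the whole
space by Runge approximation follows the strategy of \cite{Enciso}.

The remainder is arranged as follows. Section~\ref{sec:model} describes the
closed loop and the springs. Section~\ref{sec:emulation} constructs the
imitating springs and arrives at the main result, Theorem~\ref{th:main}.
Section~\ref{sec:stability} draws the consequences for passivity, heavy
payloads and sustained oscillation. Section~\ref{sec:case} examines a
target impedance that is harmless against springs on one axis but not on
six. The technical proofs are in the appendices.

\section{Manipulator and Spring Suspension}
\label{sec:model}

Let $\bm x=(\bm c,\bm R)$ be the position and attitude of the payload. The
pose ranges over an open workspace ${\cal X}\subset SE(3)\subset\R^{12}$.
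The body-frame generalized velocity $\bm\nu=\col{\bm v,\bm\omega}\in\R^6$
satisfies $\dot{\bm c}=\bm R\bm v$ and
$\dot{\bm R}=\bm R[\bm\omega\times]$, and $\bm f$ is the external wrench in
the same frame. The remaining states of the arm, sensor and controller form
a vector $\bm\xi$ in an open subset of $\R^m$. With
$\bm z=(\bm x,\bm\nu,\bm\xi)$, the closed loop is written as
\begin{equation} \label{eq:model}
\dot{\bm\nu}=\bm a(t,\bm z(\cdot))+\bm M^{-1}(\bm z)\bm f,\qquad
\dot{\bm\xi}=\bm b(t,\bm z(\cdot))+\bm N(\bm z)\bm f .
\end{equation}

\begin{assumption} \label{as:model}
The matrices $\bm M$ and $\bm N$ are locally Lipschitz functions of the
current state, and $\bm M$ is invertible. The terms $\bm a$ and $\bm b$
depend on $t$ and on the history of $\bm z$ over $[0,t]$, and are
measurable in $t$ along each continuous history. For bounded times and
histories confined to a compact set, they are bounded, and uniformly
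Lipschitz with respect to the maximum norm of the history.
\end{assumption}

Away from their singularities, the direct law and the nominal inner/outer
loop law of \cite{Aghili} give closed loops of this form for smooth
targets. There $\bm M$ is the desired inertia expressed in the body frame.
If the wrist sensor is {\em compliant}, its wrench is a function of the
state. Then $\bm M$ is the constant payload inertia $\bm M_p$ and
$\bm N=\bm 0$, whatever the control law. Delays, filters, sampling, and
saturation of state-dependent commands are allowed. Discontinuous switching
laws are not.

An {\em interaction} is a solution $(\bm z,\bm f)$ of \eqref{eq:model} on a
finite interval $[0,T]$, with $\bm f$ bounded and measurable. The work done
by the environment is
\begin{equation} \label{eq:work}
W(t)=\int_0^t\bm f^T\bm\nu\,{\rm d}\tau .
\end{equation}
A passive environment that can release an energy less than $E$ produces
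interactions with
\begin{equation} \label{eq:budget}
\max_{0\le t\le T}W(t)<E .
\end{equation}
This is the only property of the environment that we use. The distance
between two interactions is
\[
\max_{0\le t\le T}|\bm z'-\bm z|+\int_0^T|\bm f'-\bm f|\,{\rm d}t .
\]
Convergence in this distance implies uniform convergence of $W$.

A {\em wrench law} is a bounded function $\bm\varphi(t,\bm z)$ of time and
the current state, measurable in $t$ and uniformly Lipschitz in $\bm z$. It
need only be defined in a tube around the trajectory under study. The
following estimate is proved in Appendix~A.

\begin{lemma} \label{lem:gronwall}
Let $\bm z$ solve \eqref{eq:model} on $[0,T]$ under a wrench law
$\bm\varphi$. There are $r_0,C>0$ with the following property. Let
$r\le r_0$, and let $\bm\varphi'$ be a wrench law with
$|\bm\varphi'-\bm\varphi|\le e(t)$ at all states within distance $r$ of
$\bm z(t)$. If
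\[
\delta\triangleq|\bm z'(0)-\bm z(0)|+\int_0^Te\,{\rm d}t<r/C,
\]
then the solution $\bm z'$ under $\bm\varphi'$ exists on $[0,T]$, and the
two interactions are within distance $C\delta$. The constant $C$ is
independent of $r$ and $\bm\varphi'$.
\end{lemma}

We shall also prescribe the motion and solve for the wrench. By
\eqref{eq:model},
\begin{equation} \label{eq:inverse}
\dot{\bm\xi}=\bm b+\bm N\bm M(\dot{\bm\nu}-\bm a),\qquad
\bm f=\bm M(\dot{\bm\nu}-\bm a).
\end{equation}
We call the first equation the {\em internal dynamics}. For fixed
$\bm\xi(0)$, a uniformly small change of $(\bm x,\bm\nu,\dot{\bm\nu})$
causes a uniformly small change of $(\bm\xi,\bm f)$; see Appendix~A.

Now fix three non-collinear points $\bm p_1,\bm p_2,\bm p_3$ of the
payload. Their positions and velocities are
\[
\bm y_i=\bm c+\bm R\bm p_i,\qquad
\dot{\bm y}_i=\bm J_i(\bm x)\bm\nu=\bm R(\bm v+\bm\omega\times\bm p_i).
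\]
Forces $\bm F_i$ at these points exert the wrench $\sum_i\bm J_i^T\bm F_i$.
The $9\times6$ matrix $\bm J=\col{\bm J_1,\bm J_2,\bm J_3}$ has rank six,
so every wrench arises in this way. A {\em suspension} is a finite set of
linear springs joining the three points to fixed anchors $\bm a_{ij}$. Its
energy and wrench are
\begin{subequations} \label{eq:suspension}
\begin{align}
U(\bm x)&=\sum_{i=1}^3S_i(\bm y_i),\qquad
S_i(\bm y)=\sum_j\frac{k_{ij}}2\big(|\bm y-\bm a_{ij}|-\ell_{ij}\big)^2,\\
\bm f&=-\sum_{i=1}^3\bm J_i^T\nabla S_i(\bm y_i),
\end{align}
\end{subequations}
with $k_{ij},\ell_{ij}>0$. The suspension is {\em uniform} if all its
springs have the same stiffness $k$ and rest length $\ell$. The springs are
ideal: they are massless, carry both tension and compression, and do not
collide with one another or with the payload. Solutions are considered only
while no spring has zero length. The {\em available energy} of a suspension
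at pose $\bm x$ is
\begin{equation} \label{eq:available}
U(\bm x)-\inf_{SE(3)}U .
\end{equation}
It excludes the prestress energy that no motion of the payload can release.
Since $W(t)=U(\bm x(0))-U(\bm x(t))$, a suspension whose initial available
energy is less than $E$ satisfies \eqref{eq:budget}.

\section{Emulation of a Passive Environment}
\label{sec:emulation}

\subsection{Spring Forces near a Path}

In three dimensions $\Delta^2|\bm y|=-8\pi\delta_{\bm 0}$, where $\Delta$
is the Laplacian and $\delta_{\bm a}$ is the unit mass at $\bm a$. Hence
\[
\Delta^2S_i=8\pi\sum_jk_{ij}\ell_{ij}\,\delta_{\bm a_{ij}}\ge0 .
\]
This inequality survives uniform limits. For example, springs attached to a
point cannot approximate $-|\bm y|^4$ on any open set, even up to a
constant. In a thin tube the obstruction is weak. For a compact set
$\Gamma\subset\R^3$, let $\Gamma_r$ be the set of points at distance at
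most $r$ from it. The following lemma is proved in Appendix~B.

\begin{lemma} \label{lem:springs}
Let $V\in C_c^\infty(\R^3)$, and let $\Gamma$ be a finite union of compact
Lipschitz curves. There is a constant $C$ with the following property. For
each $r\in(0,1]$, each sufficiently large $\ell$, and then each
sufficiently small $k>0$, there are finitely many anchors
$\bm a_j\notin\Gamma_r$ and a constant $\gamma$ such that
$S(\bm y)=\frac k2\sum_j(|\bm y-\bm a_j|-\ell)^2$ satisfies
\begin{equation} \label{eq:tube}
|S-\gamma-V|+|\nabla S-\nabla V|\le Cr^{3/2}\quad\mbox{on }\Gamma_r .
\end{equation}
If $V\ge0$, they can be chosen so that, in addition,
\begin{equation} \label{eq:global}
S-\gamma\ge-Cr^{3/2}\quad\mbox{on }\R^3 .
\end{equation}
\end{lemma}

What matters in \eqref{eq:tube} is that the exponent exceeds one. The
global bound \eqref{eq:global} will control the available energy.

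\subsection{Construction of the Suspension}

Consider an interaction satisfying \eqref{eq:budget}. Choose $E'$ with
$\max W<E'<E$, and put $e_0=(E'-\max W)/2$. We modify the interaction in
five steps. Each step keeps the initial state and changes the interaction
as little as we wish. Its accuracy is chosen after the earlier steps have
been fixed. We use the same symbols for the modified interactions.

\paragraph{Step 1: Leaving the initial pose.}
Fix a unit vector $\bm e$. Apply constant base-frame forces $\bm F_i^0$
whose wrench at $t=0$ is
$\lambda\bm M(\bm z(0))\col{\bm R^T(0)\bm e,\bm 0}$. Then
\[
\ddot{\bm y}_i=\bm J_i\bm a+\dot{\bm J}_i\bm\nu+\bm J_i\bm M^{-1}\bm f .
\]
While the state stays in a fixed compact neighborhood of $\bm z(0)$, the
first two terms are bounded independently of $\lambda$. The last term tends
to $\lambda\bm e$ as $t\to0$. Fixing a large $\lambda$, we get
$\bm e^T\ddot{\bm y}_i\ge1$ for almost all small $t$. Put $\bm e_i=\bm e$
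if $\dot{\bm y}_i(0)=\bm 0$, and $\bm e_i=\dot{\bm y}_i(0)$ otherwise. For
every small $t_0>0$,
\begin{equation} \label{eq:start}
\bm e_i^T\dot{\bm y}_i(t)>0,\qquad 0<t\le t_0 .
\end{equation}
Use these forces on $[0,t_0]$ and the original wrench history afterwards.
By Lemma~\ref{lem:gronwall}, the interaction changes by $O(t_0)$. We take
$t_0$ so small that $\max W<E'-e_0$ and
\begin{equation} \label{eq:startwork}
\sum_i\int_0^{t_0}|(\bm F_i^0)^T\dot{\bm y}_i|\,{\rm d}t<e_0/6 .
\end{equation}

\paragraph{Step 2: Removing self-intersections.}
Let $\psi(t)=\max(t-t_0,0)^2$. Replace $\bm c(t)$ by
$\bm c(t)+\psi(t)\bm w$ with a small $\bm w\in\R^3$, keep the attitude, and
obtain $\bm\xi$ and $\bm f$ from \eqref{eq:inverse}. Nothing changes on
$[0,t_0]$. The new path of point $i$ meets itself at times $s<t$ with
$t>t_0$, or has zero velocity at $t>t_0$, only if
\[
\bm w=-\frac{\bm y_i(t)-\bm y_i(s)}{\psi(t)-\psi(s)}
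\qquad\mbox{or}\qquad
\bm w=-\frac{\dot{\bm y}_i(t)}{\dot\psi(t)},
\]
where the old path appears on the right. These are locally Lipschitz images
of sets of dimension at most two, so they have zero volume in $\R^3$.
Next, consider
\begin{equation} \label{eq:sigma}
\sigma_j=(\bm y_j-\bm y_3)^T\dot{\bm y}_j
=(\bm y_j-\bm y_3)^T\dot{\bm y}_3,\qquad j=1,2 .
\end{equation}
The translation adds $\dot\psi\,(\bm y_j-\bm y_3)^T\bm w$ to $\sigma_j$.
For each $t>t_0$, the result vanishes only for $\bm w$ in a plane. By
Fubini's theorem, almost every $\bm w$ makes $\sigma_j\ne0$ almost
everywhere on $[t_0,T]$.

Choose a small $\bm w$ outside all the exceptional sets, keeping
$\max W<E'-e_0$. In view of \eqref{eq:start}, each path is now injective on
$[0,T]$ and has nonzero velocity on $(0,T]$. Its difference quotient
extends continuously to $s=t$. Compactness therefore gives $\kappa>0$ with
\begin{equation} \label{eq:embedded}
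|\bm y_i(t)-\bm y_i(s)|\ge\kappa|t-s|\qquad\mbox{whenever }\max(s,t)\ge t_0 .
\end{equation}

\paragraph{Step 3: Sharing the work.}
Each group of springs will have its own store of energy, and none of the
three stores may run out. Split the wrench into forces by taking
$\bm F_i=\bm F_i^0$ on $[0,t_0]$ and
$\col{\bm F_1,\bm F_2,\bm F_3}=\bm J(\bm J^T\bm J)^{-1}\bm f$ afterwards.
Let $P_i=\bm F_i^T\dot{\bm y}_i$ and $P=\sum_iP_i=\dot W$. A force
$\lambda_j(\bm y_j-\bm y_3)$ at point $j$, together with its opposite at
point~3, exerts no wrench. By \eqref{eq:sigma}, this pair adds
$\lambda_j\sigma_j$ to $P_j$ and subtracts it from $P_3$. Add such pairs
with
\[
\lambda_j=\frac{P/3-P_j}{\sigma_j}\quad
\mbox{where }t>t_0\mbox{ and }|\sigma_j|>\eta,
\]
and $\lambda_j=0$ elsewhere. The forces remain bounded. For $j=1,2$, the
new $P_j$ equals $P/3$ on the indicated set and is unchanged elsewhere.
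Thus $\int_{t_0}^T|P_j-P/3|\,{\rm d}t\to0$ as $\eta\to0$. The same holds
for $P_3$, because the sum is still $P$. By \eqref{eq:startwork}, a small
$\eta>0$ gives $\int_0^T|P_i-P/3|\,{\rm d}t<e_0/3$, and therefore
\begin{equation} \label{eq:stores}
E_i(t)\triangleq\frac{E'}3-\int_0^t\bm F_i^T\dot{\bm y}_i\,{\rm d}\tau>0,
\qquad 0\le t\le T .
\end{equation}
Finally, approximate the $\bm F_i$ in $L^1$ by Lipschitz functions of time
that still equal $\bm F_i^0$ on $[0,t_0]$. Apply
Lemma~\ref{lem:gronwall} to the law $\sum_i\bm J_i^T(\bm x)\bm F_i(t)$. The
velocities $\dot{\bm y}_i$ and the stores $E_i$ converge uniformly. Hence
\eqref{eq:stores} persists, and so does \eqref{eq:embedded} with a smaller
$\kappa$.

\paragraph{Step 4: Passing to potentials.}
We use Whitney's extension theorem in the following form
\cite[Ch.~VI]{Stein}. Suppose that a scalar $u$ and a vector $\bm g$ are
given on a compact subset of $\R^3$ and satisfy there
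\[
|\bm g(\bm y)-\bm g(\bm y')|\le C|\bm y-\bm y'|,\qquad
|u(\bm y)-u(\bm y')-\bm g(\bm y')^T(\bm y-\bm y')|\le C|\bm y-\bm y'|^2 .
\]
Then they are the value and gradient of a function on $\R^3$ with Lipschitz
gradient. On the path of point $i$, prescribe $u=E_i(t)$ and
$\bm g=-\bm F_i(t)$ at $\bm y_i(t)$. The two left-hand sides become
\[
|\bm F_i(t)-\bm F_i(s)|\qquad\mbox{and}\qquad
\Big|\int_s^t\big(\bm F_i(s)-\bm F_i(\tau)\big)^T
\dot{\bm y}_i(\tau)\,{\rm d}\tau\Big| .
\]
Both vanish when $s,t\le t_0$. Otherwise they are $O(|t-s|)$ and
$O(|t-s|^2)$, and \eqref{eq:embedded} gives the required bounds.

The extension is positive near the path by \eqref{eq:stores}. Multiplying
it by a cutoff yields a compactly supported $V_i\ge0$ with Lipschitz
gradient and the same data on the path. The law
$\bm f=-\sum_i\bm J_i^T\nabla V_i(\bm y_i)$ reproduces the current
interaction exactly, and $\sum_iV_i(\bm y_i(0))=E'$. Mollification
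preserves nonnegativity and changes $V_i$ and $\nabla V_i$ uniformly
little. By Lemma~\ref{lem:gronwall}, we may therefore assume that the
interaction is generated by potentials with
\begin{equation} \label{eq:potentials}
V_i\in C_c^\infty(\R^3),\qquad V_i\ge0,\qquad\sum_iV_i(\bm y_i(0))<E .
\end{equation}

\paragraph{Step 5: Passing to springs.}
Apply Lemma~\ref{lem:springs} to each $V_i$ and the current path of point
$i$. Choose a common $r$, then a common $\ell$, then a common $k$. At
states within distance $r/(1+\max_i|\bm p_i|)$ of $\bm z(t)$, each
attachment point is within $r$ of its path. There the suspension defines a
wrench law that differs from the law of the $V_i$ by $O(r^{3/2})$. Since
$r^{3/2}=o(r)$, Lemma~\ref{lem:gronwall} applies for small $r$. The
suspension thus reproduces the interaction with error $O(r^{3/2})$. By
\eqref{eq:tube} and \eqref{eq:global}, its initial available energy is at
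most
\[
\sum_i\Big(S_i(\bm y_i(0))-\inf_{\R^3}S_i\Big)
\le\sum_iV_i(\bm y_i(0))+O(r^{3/2}),
\]
which is less than $E$ for small $r$ by \eqref{eq:potentials}.

\medskip
Finitely many interactions can be treated at once if, for each $i$, their
initial positions $\bm y_i(0)$ are distinct. For a small common $t_0$, the
initial arcs of Step~1 are disjoint. In Step~2, give each interaction its
own vector $\bm w$. If two paths of point $i$ meet, one of them does so at
a time $t>t_0$. With the other vectors fixed, this confines its $\bm w$ to
a locally Lipschitz image of a two-dimensional set. Almost every choice of
the vectors therefore makes the paths of point $i$ disjoint. Step~3
preserves disjointness. Disjoint compact paths are a positive distance
apart, so Step~4 applies to their union, as does Step~5. We have proved the
following.

\begin{theorem} \label{th:main}
Let the closed loop \eqref{eq:model} satisfy Assumption~\ref{as:model}. For
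every interaction satisfying \eqref{eq:budget} and every $\varepsilon>0$,
there is a uniform suspension, with initial available energy less than $E$,
that produces from the same initial state an interaction within distance
$\varepsilon$ of the given one.

A single uniform suspension does this for any finite set of such
interactions on $[0,T]$, provided that each attachment point starts from a
different position in each of them.
\end{theorem}

\begin{remark}
Spatial motion is essential. With two degrees of freedom, take a path that
crosses itself transversally and does nonzero work around the resulting
loop. Every nearby interaction has such a loop, so none is generated by a
potential.
\end{remark}

\subsection{One Suspension for a Family of Interactions}

Fix an initial state $\bm z_0$ and positive numbers $T,E,\Lambda$. Let
$\cal I$ be the set of interactions on $[0,T]$ from $\bm z_0$ that satisfy
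\eqref{eq:budget} and $|\bm f|,|\dot{\bm z}|\le\Lambda$. The functions
$(\bm z,W)$ in this family are uniformly bounded and uniformly Lipschitz.
By the Arzel\`a--Ascoli theorem, finitely many members approximate all of
them uniformly to within $\varepsilon/2$. Translate the initial positions
of these members by distinct small vectors, and keep their wrench
histories. By Lemma~\ref{lem:gronwall}, they change arbitrarily little and
still satisfy \eqref{eq:budget}. The second part of Theorem~\ref{th:main}
now applies.

\begin{corollary} \label{cor:single}
Under Assumption~\ref{as:model}, for every $\varepsilon>0$ there is one
uniform suspension that reproduces the state and the work of every member
of $\cal I$ uniformly to within $\varepsilon$. The member is selected by
translating the initial position by less than $\varepsilon$. The available
energy at each selected pose is less than $E$.
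\end{corollary}

\section{Contact Stability}
\label{sec:stability}

\subsection{Passivity and Heavy Payloads}

Fix an initial state. Let $A(E)$ be the supremum of the delivered energy
$-W(T)$ over all interactions, of any duration, that satisfy
\eqref{eq:budget}. Every interaction satisfies \eqref{eq:budget} for some
$E$. Thus $\sup_EA(E)$ is the available storage of Willems \cite{Willems},
and the closed loop is {\em passive} from that state when this supremum is
finite. Let $A_s(E)$ be the supremum of $-W(T)$ over the interactions
produced by uniform suspensions with initial available energy less than
$E$. Clearly $A_s(E)\le A(E)$, and Theorem~\ref{th:main} gives the reverse
inequality.

The ground can be dispensed with. Regard the body in \eqref{eq:model} as a
gripper, and fix the anchors in a second rigid body that is weightless,
free, and initially at rest. The suspension is now a spring mount through
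which the manipulator carries a payload, as in orbit. Define $A_p(E)$ as
before, using all such payloads and all uniform mounts with initial
available energy less than $E$. The work $W(t)$ equals the decrease of the
spring energy minus the kinetic energy of the payload, so
$A_p(E)\le A(E)$. Conversely, take a grounded suspension and transfer its
anchors to a body of inertia $\lambda\bm M_0$. That body obeys
\[
\bm M_0\dot{\bm\nu}_p+\bm h_0(\bm\nu_p)=\lambda^{-1}\bm f_p ,
\]
where $\bm h_0$ is the quadratic gyroscopic term. The reaction $\bm f_p$ is
a smooth function of the two poses near the grounded trajectory. For
$\lambda^{-1}=0$ the body stays at rest. The estimate of Appendix~A,
applied to the two-body system, shows that the interaction converges to the
grounded one as $\lambda\to\infty$. Hence $A_p(E)\ge A_s(E)$.

\begin{theorem} \label{th:passivity}
Under Assumption~\ref{as:model}, for every initial state and every $E>0$,
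\[
A(E)=A_s(E)=A_p(E).
\]
In particular, the closed loop is passive from that state if and only if
the energy it delivers to uniform suspensions has a bound independent of
the suspension and of time. The same holds with weightless spring-mounted
payloads in place of suspensions.
\end{theorem}

The argument applies equally to any continuous function of the state. For a
given $E$, the worst-case speed or excursion over all passive environments
equals the worst case over springs.

Theorem~\ref{th:passivity} turns every consequence of passivity into a
consequence of an energy bound against springs. We illustrate this with the
restriction on masking inertia beyond the force sensor, which is known for
linear controllers \cite{Keemink}. Let the sensor be compliant, and let
$\beta$ bound the energy delivered to uniform suspensions. Extend any
interaction by applying the wrench $-\bm M_p\bm\nu(T)/\tau$ for a short
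time $\tau$. Since $\bm M=\bm M_p$ and $\bm N=\bm 0$, we have
$\bm\nu(T+s)=(1-s/\tau)\bm\nu(T)+O(\tau)$. Letting $\tau\to0$ and using
Theorem~\ref{th:passivity} gives
\begin{equation} \label{eq:stop}
\tfrac12\bm\nu^T(T)\bm M_p\bm\nu(T)-W(T)\le\beta .
\end{equation}
Now consider a smooth target on a connected workspace,
\begin{equation} \label{eq:target}
\bm M_d(\bm x)\dot{\bm\nu}+\bm h_d(\bm x,\bm\nu)=\bm f,
\qquad\bm M_d=\bm M_d^T>0 .
\end{equation}
Say that a sequence of closed loops {\em approaches} the target if, for
every interaction of \eqref{eq:target} from a fixed initial state, their
responses $(\bm x,\bm\nu)$ to the same wrench history converge uniformly to
that of the target. Bring the target to rest at any pose $\bm x_1$, with
work $W_1$. Then apply $\bm M_d(\bm x_1)\bm\nu_1/\tau$ for a time $\tau$.
As $\tau\to0$, the final velocity tends to $\bm\nu_1$ and the added work
tends to $\frac12\bm\nu_1^T\bm M_d(\bm x_1)\bm\nu_1$. Pass to the limit in
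\eqref{eq:stop}, first along the sequence and then in $\tau$. This yields
\[
\tfrac12\bm\nu_1^T\big(\bm M_p-\bm M_d(\bm x_1)\big)\bm\nu_1\le\beta+W_1
\qquad\forall\bm\nu_1\in\R^6,
\]
so the quadratic form on the left is nonpositive.

\begin{corollary} \label{cor:inertia}
Let closed loops with compliant sensors and payload inertia $\bm M_p$
satisfy Assumption~\ref{as:model} and approach the target
\eqref{eq:target} on a connected workspace. If the energies they deliver to
uniform suspensions have a common bound, then $\bm M_d(\bm x)\ge\bm M_p$ at
every pose.
\end{corollary}

By comparison, the rigid-sensor law of \cite{Aghili} is well defined
whenever $\bm M_d-\bm M_p$ is nonsingular.

\subsection{Sustained Oscillation}

In Theorem~\ref{th:passivity}, extracting more energy may require a
different suspension. We next seek one environment to which the controller
delivers energy forever. Add a linear damper at each attachment point, so
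that
\begin{equation} \label{eq:damped}
\bm f=-\sum_i\bm J_i^T\big(\nabla S_i(\bm y_i)+d\,\dot{\bm y}_i\big),
\qquad d>0 .
\end{equation}
Any $T$-periodic solution in which the payload moves then has
\begin{equation} \label{eq:cycle}
W(T)=-d\int_0^T\sum_i|\dot{\bm y}_i|^2\,{\rm d}t<0 .
\end{equation}
An energy-generating cycle is therefore necessary for such an oscillation.

For the converse, approximating the cycle is not enough, since the orbit
must close exactly. Call a periodic interaction {\em nonresonant} if the
internal dynamics \eqref{eq:inverse}, linearized in $\bm\xi$ with the
motion held fixed, have no Floquet multiplier equal to one. This holds when
there is no internal state, and when the linearized internal dynamics are
exponentially stable. Appendix~C shows that finitely many adjustments of
the stiffnesses, the damping and the initial state then close the orbit.

\begin{theorem} \label{th:cycle}
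Let \eqref{eq:model} be a smooth time-invariant ordinary differential
equation with $\bm M$ invertible. Suppose that it has a smooth,
nonresonant, $T$-periodic interaction with $W(T)<0$. Then, for every
$\varepsilon>0$, there are a suspension, not necessarily uniform, and a
coefficient $d>0$ for which \eqref{eq:model} and \eqref{eq:damped} have a
$T$-periodic solution within distance $\varepsilon$ of that interaction.
The dampers absorb the same positive energy in every period.
\end{theorem}

\section{Case Study}
\label{sec:case}

Let $\bm q$ be local coordinates of the pose, ranging over a connected set,
and let $\bm f_q$ be the corresponding generalized force. Suppose that the
controller realizes exactly the mass-damper-spring target
\begin{equation} \label{eq:case}
\bm M_d(\bm q)\ddot{\bm q}+\bm D_d\dot{\bm q}+\bm K_d\bm q=\bm f_q ,
\end{equation}
with symmetric positive definite coefficients and a smooth pose-dependent
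inertia. Over a cycle,
\[
W=\oint\Big(\dot{\bm q}^T\bm D_d\dot{\bm q}
-\tfrac12\dot{\bm q}^T\dot{\bm M}_d\dot{\bm q}\Big){\rm d}t .
\]
Assume that $\dot{\bm q}^T\dot{\bm M}_d\dot{\bm q}$, which is cubic in
$\dot{\bm q}$, is not identically zero. Being odd, it is positive along
some short directed segment. Traverse that segment smoothly from rest to
rest in time $1/\lambda$, and return in unit time. Then
$W=c_0+c_1\lambda-c_2\lambda^2$ with $c_2>0$, which is negative for large
$\lambda$. The cycle can be reached from any initial state and repeated
without increasing $\max W$. Theorem~\ref{th:passivity} therefore gives
$A_s(E)=\infty$ for some finite $E$. There is no internal state, so
Theorem~\ref{th:cycle} gives a sustained oscillation against springs and
dampers.

The experiments of \cite{Aghili} use $\bm M_d=3\bm M_p$, with principal
moments $(I_1,I_2,I_3)=(0.33,0.62,0.71)$~kg\,m$^2$. Suppose that this
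choice is made in \eqref{eq:case} with roll-pitch-yaw angles, and that the
inertia is updated with the pose. The inertia does not depend on yaw. At
zero roll and pitch $\vartheta$, its yaw entry is
$3(I_1\sin^2\vartheta+I_3\cos^2\vartheta)$. In the cubic form, the product
of the pitch rate and the squared yaw rate thus has the coefficient
$3(I_1-I_3)\sin2\vartheta$. This is not identically zero, and the
conclusions above apply. They concern sufficiently fast motions and do not
conflict with the reported measurements.

The same type of target behaves differently on one axis. Consider
\[
m(q)\ddot q+d\dot q+kq=-U'(q),\qquad q(0)=\dot q(0)=0,
\]
where $d,k>0$, and $m>0$ is smooth and nonconstant with
$L=\int_\R|m'|/m\,{\rm d}q<\infty$. The preceding cycle again gives
$A(E)=\infty$ for large $E$. Let $U\ge0$ be any $C^1$ potential with
$U(0)<E$, and put $\tilde U=U+kq^2/2$. Then
\[
\frac{\rm d}{{\rm d}t}\Big(\frac12\dot q^2
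+\int_0^q\frac{\tilde U'}m\,{\rm d}s\Big)=-\frac{d\,\dot q^2}{m(q)} .
\]
This identity excludes nonconstant periodic motions from any initial state.
For the stated initial state, it also shows that
$\int_0^q\tilde U'/m\,{\rm d}s\le0$ on the interval of visited positions.
Integration by parts on that interval gives
\[
\frac{\tilde U(q)}{m(q)}\le\frac E{m(0)}
+\Big|\int_0^q\frac{|m'|}m\,\frac{\tilde U}m\,{\rm d}s\Big| .
\]
Gronwall's inequality and $m(q)\le e^Lm(0)$ yield $U(q(t))\le e^{2L}E$ for
all time. On one axis, therefore, even nonlinear springs extract only a
bounded energy on a given budget.

\section{Conclusions}

For six-axis closed loops satisfying Assumption~\ref{as:model}, identical
linear springs approximate every finite-time passive interaction with
bounded wrench, within the same energy budget. Assuming that the
environment is static, lossless and made of linear springs therefore does
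not improve any worst-case bound on delivered energy or motion. Assuming
that the manipulator only carries a weightless spring-mounted payload does
not improve them either. For smooth time-invariant closed loops, a smooth
nonresonant cycle that generates energy leads to a sustained oscillation
against one fixed set of springs and dampers.

These are existence results for ideal springs. The suspension depends on
the closed loop, its size and prestress are not estimated, and the periodic
solution is not shown to be attracting. A non-passive design may still be
justified by quantitative information about the environment, such as a
bound on its stiffness.

\appendix
\section*{Appendix A: Perturbation Bound}

Write \eqref{eq:model} and the kinematics as
$\dot{\bm z}=\bm A(t,\bm z(\cdot))+\bm B(\bm z)\bm f$. Under a wrench law,
solutions exist locally and are unique by Picard iteration. They continue
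as long as they stay inside a compact tube on which the law is defined.
Choose $r_0$ so that the tube of radius $r_0$ around $\bm z$ is such a tube
for $\bm\varphi$. While $\bm z'$ stays in the tube of radius $r$,
\begin{align*}
\dot{\bm z}'-\dot{\bm z}={}&\bm A(t,\bm z'(\cdot))-\bm A(t,\bm z(\cdot))
+\bm B(\bm z')\bm\varphi(t,\bm z')-\bm B(\bm z)\bm\varphi(t,\bm z)\\
&+\bm B(\bm z')\big(\bm\varphi'(t,\bm z')-\bm\varphi(t,\bm z')\big).
\end{align*}
Hence $D(t)=\max_{s\le t}|\bm z'(s)-\bm z(s)|$ satisfies
$D(t)\le L\delta+L\int_0^tD\,{\rm d}\tau$. Here $L\ge1$ depends only on the
bounds and Lipschitz constants of $\bm A$, $\bm B$ and $\bm\varphi$ on the
tube of radius $r_0$. Gronwall's inequality gives $D\le Le^{LT}\delta$. If
this is less than $r$, the solution cannot reach the boundary of the tube,
and it exists on $[0,T]$. Finally, $|\bm f'-\bm f|$ is at most $e$ plus the
Lipschitz constant of $\bm\varphi$ times $D$. This proves
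Lemma~\ref{lem:gronwall}.

In \eqref{eq:inverse}, the prescribed $\dot{\bm\nu}$ is bounded. The
right-hand sides are therefore Lipschitz, in the supremum norm, with
respect to the history of $\bm\xi$ and to $(\bm x,\bm\nu,\dot{\bm\nu})$.
The same argument gives the continuity stated after \eqref{eq:inverse}.

\section*{Appendix B: Spring Synthesis}

We prove Lemma~\ref{lem:springs} using two classical results.
\begin{itemize}
\item The Loomis--Whitney inequality \cite{Loomis-Whitney}: the squared
volume of a compact set in $\R^3$ is at most the product of the areas of
its projections on the three coordinate planes.
\item Walsh's harmonic version of Runge's theorem \cite[Ch.~1]{Gardiner}:
if a compact set in $\R^3$ has connected complement, then every function
harmonic near it is a uniform limit on it of harmonic polynomials.
\end{itemize}
All constants implied by $O(\cdot)$ depend only on $V$ and $\Gamma$.

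\paragraph{A thin set with connected complement.}
Let $\pi_1,\pi_2,\pi_3$ be the projections on the coordinate planes, and
put
\[
K=\{\bm y:\ \pi_j\bm y\in\pi_j\Gamma_{3r}\mbox{ for }j=1,2,3\}.
\]
This compact set contains $\Gamma_{3r}$. Since $\Gamma_{3r}$ is covered by
$O(1/r)$ balls of radius $4r$, its projections have area $O(r)$. Thus $K$
has volume $O(r^{3/2})$. Each point outside $K$ lies on a whole line that
misses $K$, so the complement of $K$ is connected.

\paragraph{Removing the obstruction on $K$.}
Choose a smooth cutoff $0\le\chi\le1$ that equals one near $K$. Its support
can be taken to have volume $O(r^{3/2})$ and to lie in a ball independent
of $r$. Let $\Phi(\bm y)=-|\bm y|/(8\pi)$, so that
$\Delta^2\Phi=\delta_{\bm 0}$, and define the smooth functions
\[
u=\Phi*(\chi\Delta^2V),\qquad V^{(1)}=V-u+r^{3/2}|\bm y|^2 .
\]
The gradient of $\Phi$ is bounded. Consequently $|\nabla u|=O(r^{3/2})$ and
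$|u(\bm y)|\le O(r^{3/2})(1+|\bm y|)$. It follows that
\begin{equation} \label{eq:V1}
\begin{aligned}
|V^{(1)}-V|+|\nabla V^{(1)}-\nabla V|&=O(r^{3/2})&&\mbox{on }\Gamma_r,\\
V^{(1)}&\ge V-O(r^{3/2})&&\mbox{on }\R^3 .
\end{aligned}
\end{equation}
Moreover, $\Delta^2V^{(1)}=(1-\chi)\Delta^2V$ has compact support disjoint
from $K$.

\paragraph{Removing the obstruction elsewhere.}
For a harmonic function $\phi$,
\[
\Delta^2(\phi^2)=4|\nabla^2\phi|^2\ge0,
\]
with the Frobenius norm of the Hessian on the right. Choose finitely many
closed balls $B_j$, each disjoint from $K$, whose concentric balls $B_j'$
of half the radius cover the support of $\Delta^2V^{(1)}$. The complement
of $K\cup B_j$ is connected, since a path can be diverted around $B_j$ on a
slightly larger sphere. Fix $H>0$ with $4H^2\ge\max|\Delta^2V|$, and a
harmonic quadratic $Q$ with $|\nabla^2Q|=2H$. By Walsh's theorem, there are
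harmonic polynomials $\phi_j$ arbitrarily close to $0$ on $K$ and to $Q$ on
$B_j$.

The interior estimates for harmonic functions make the derivatives of
$\phi_j$ up to order two arbitrarily close to zero on $\Gamma_{2r}$, and to
those of $Q$ on $B_j'$. The number of balls is already fixed. We can
therefore arrange that $|\nabla^2\phi_j|\ge H$ on $B_j'$, that
\[
V^{(2)}=V^{(1)}+\sum_j\phi_j^2
\]
still satisfies \eqref{eq:V1}, and that
\begin{equation} \label{eq:V2}
\Delta^2V^{(2)}\ge0\ \mbox{ on }\R^3,\qquad
\int_{\Gamma_{2r}}\Delta^2V^{(2)}\,{\rm d}\bm y\le r^{3/2}.
\end{equation}

\paragraph{A continuum of springs.}
Take any $\ell$ such that $\Gamma_3$ lies in the open ball
$|\bm y|<\ell/2$. For a compactly supported signed measure $\mu$, write
\[
{\cal S}[\mu](\bm y)=\frac12\int\big(|\bm y-\bm a|-\ell\big)^2\,
{\rm d}\mu(\bm a).
\]
Let $0\le\chi_\ell\le1$ be smooth, equal to one for $|\bm y|\le\ell/2$, and
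zero for $|\bm y|\ge\ell$. The density $\Delta^2(\chi_\ell V^{(2)})$
annihilates quadratic polynomials. Expanding the square gives
\begin{equation} \label{eq:represent}
{\cal S}\Big[\frac{\Delta^2(\chi_\ell V^{(2)})}{8\pi\ell}\Big]
=\Phi*\Delta^2(\chi_\ell V^{(2)})=\chi_\ell V^{(2)} .
\end{equation}
By \eqref{eq:V2}, this density can be negative only in the shell
$\ell/2\le|\bm a|\le\ell$. We correct it with a shell of springs that
exerts no force inside.

The mean of $|\bm y-\bm a|$ over the sphere $|\bm a|=R$ is
$R+|\bm y|^2/(3R)$ when $|\bm y|\le R$. When $|\bm y|>R$, it is smaller
than this expression by $(|\bm y|-R)^3/(3R|\bm y|)$. Let
$\rho(\bm a)=|\bm a|^{-4}$ on the shell and $\rho=0$ elsewhere. Under this
density $1/|\bm a|$ is uniformly distributed on $[1/\ell,2/\ell]$, with
mean $3/(2\ell)$. Hence
\begin{equation} \label{eq:shell}
{\cal S}[\rho](\bm y)-{\cal S}[\rho](\bm 0)\ge
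\frac{|\bm y|^2}2\int\Big(1-\frac{2\ell}{3|\bm a|}\Big)\rho\,{\rm d}\bm a=0,
\end{equation}
with equality for $|\bm y|\le\ell/2$. For large $\lambda>0$, the density
\[
\mu=\frac{\Delta^2(\chi_\ell V^{(2)})}{8\pi\ell}+\lambda\rho
\]
is nonnegative. Put $\gamma=\lambda{\cal S}[\rho](\bm 0)$. By
\eqref{eq:represent} and \eqref{eq:shell}, ${\cal S}[\mu]-\gamma$ equals
$V^{(2)}$ for $|\bm y|\le\ell/2$ and is at least $\chi_\ell V^{(2)}$
everywhere. Thus ${\cal S}[\mu]$ satisfies \eqref{eq:tube}, and also
\eqref{eq:global} when $V\ge0$.

\paragraph{Finitely many identical springs.}
By \eqref{eq:V2}, $\mu(\Gamma_{2r})\le r^{3/2}/\ell$. Move this mass to one
point at distance $3$ from $\Gamma$; it travels a distance $O(1)$. For
$|\bm y|\le3\ell$ and $|\bm a|\le\ell$, the kernel
$\frac12(|\bm y-\bm a|-\ell)^2$ has Lipschitz constant at most $3\ell$ in
each variable. The move therefore changes ${\cal S}[\mu]$ by $O(r^{3/2})$
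on $|\bm y|\le3\ell$, and its gradient by $O(r^{3/2})$ on $\Gamma_r$.

The new measure is carried by the compact set
\[
Z=\{\bm a:\ |\bm a|\le\ell,\ {\rm dist}(\bm a,\Gamma)\ge2r\}.
\]
As $k\to0$, it is the weak limit of measures $k\sum_j\delta_{\bm a_j}$ with
$\bm a_j\in Z$. To see this, partition $Z$ into small cells and round the
mass of each cell down to a multiple of $k$. The kernel is jointly
continuous, and so is its gradient in $\bm y$ on $\Gamma_r\times Z$. The
energies thus converge uniformly on $|\bm y|\le3\ell$, and their gradients
converge uniformly on $\Gamma_r$. For all small $k$, this gives
\eqref{eq:tube}, and it gives \eqref{eq:global} on $|\bm y|\le3\ell$ when
$V\ge0$. For $|\bm y|\ge3\ell$, every spring stores at least $k\ell^2/2$,
which is no less than it stores at $\bm y=\bm 0$. Hence \eqref{eq:global}
holds on all of $\R^3$. This proves Lemma~\ref{lem:springs}.

\section*{Appendix C: Closing the Periodic Orbit}

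We prove Theorem~\ref{th:cycle}.

\paragraph{Embedded paths.}
Add the translation
$\bm\eta(t)=\bm w_1\cos(2\pi t/T)+\bm w_2\sin(2\pi t/T)$ to the given
motion. The linear maps from $(\bm w_1,\bm w_2)\in\R^6$ to
$\dot{\bm\eta}(t)$, and to $\bm\eta(t)-\bm\eta(s)$ for $s\ne t$ modulo $T$,
are onto $\R^3$. The parameters for which a path stops or meets itself are
therefore projections of manifolds of dimension at most five. They form a
null set. The condition $\sigma_j(0)=0$, with $\sigma_j$ as in
\eqref{eq:sigma}, defines a hyperplane. Choose small parameters outside
these sets. By nonresonance and the implicit function theorem, the internal
dynamics have a nearby smooth periodic solution. We may thus assume that
the three paths are smoothly embedded circles, that $\sigma_j\not\equiv0$,
and that still $W(T)<0$.

\paragraph{Representation of periodic wrenches.}
Along this motion, every smooth $T$-periodic wrench $\bm g$ has the form
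\begin{equation} \label{eq:decompose}
\bm g=-\sum_i\bm J_i^T\big(\nabla V_i(\bm y_i)+d\,\dot{\bm y}_i\big),
\qquad d=-\frac{\int_0^T\bm g^T\bm\nu\,{\rm d}t}
{\int_0^T\sum_i|\dot{\bm y}_i|^2\,{\rm d}t},
\end{equation}
with $V_i\in C_c^\infty(\R^3)$. Indeed,
$\bm g+d\sum_i\bm J_i^T\dot{\bm y}_i$ does no net work. Split it into
smooth periodic forces $\bm F_i$, and add the force pairs of Step~3 with
$\lambda_j$ a constant multiple of $\sigma_j$. Since
$\int_0^T\sigma_j^2\,{\rm d}t>0$, the constants can be chosen to cancel the
net work at points 1 and 2, and hence at point~3. Then
$E_i(t)=-\int_0^t\bm F_i^T\dot{\bm y}_i\,{\rm d}\tau$ is periodic. In a
tubular neighborhood of the path, set
\[
V_i(\bm y_i(t)+\bm n)=E_i(t)-\bm F_i^T(t)\bm n,\qquad
\bm n\perp\dot{\bm y}_i(t),
\]
and multiply by a cutoff. The gradient on the path is $-\bm F_i$, which
proves \eqref{eq:decompose}. Taking $\bm g=\bm f$ gives potentials $V_i$
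and a coefficient $d>0$ under which the cycle is an exact solution.

\paragraph{Adjustments.}
Linearize this coupled system along the cycle, with an added wrench
$\bm g\in L^1$. Use a chart around $\bm z(0)=\bm z(T)$, of dimension
$n=12+m$. The linear map
\[
(\delta\bm z(0),\bm g)\mapsto\delta\bm z(T)-\delta\bm z(0)
\]
is onto $\R^n$. To see this, first choose a smooth variation of the motion
with the desired mismatch in pose and velocity. By nonresonance,
$\delta\bm\xi(0)$ can then be chosen to give any mismatch in $\bm\xi$. The
linearization of \eqref{eq:inverse} determines the total wrench variation.
Subtracting the linearized wrench of the potentials and dampers gives
$\bm g$.

Smooth periodic functions are dense in $L^1$, and the map is continuous
with finite-dimensional range. It therefore remains onto when $\bm g$ is
smooth and periodic. Choose such pairs $(\bm\zeta_l,\bm g_l)$,
$l=1,\dots,n$, that map to the coordinate basis. Represent $\bm g_l$ by
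potentials $V_{il}$ and a coefficient $d_l$ as in \eqref{eq:decompose}. For
small $\bm\theta\in\R^n$, use the potentials, damping and initial state
\[
V_i+\sum_l\theta_lV_{il},\qquad d+\sum_l\theta_ld_l,\qquad
\bm z(0)+\sum_l\theta_l\bm\zeta_l .
\]
The solution $\bm z_{\bm\theta}$ depends smoothly on $\bm\theta$, and by
construction
\begin{equation} \label{eq:mismatch}
\bm z_{\bm\theta}(T)-\bm z_{\bm\theta}(0)=\bm\theta+O(|\bm\theta|^2).
\end{equation}

\paragraph{Passing to springs.}
Apply Lemma~\ref{lem:springs} to $V_i$, $V_{il}$ and $-V_{il}$ along the
path of point $i$, with a common $r$. Call the resulting spring energies
$S_i$, $S_{il}^+$ and $S_{il}^-$. Then
\[
S_i+\sum_l\big(\max(\theta_l,0)\,S_{il}^++\max(-\theta_l,0)\,S_{il}^-\big)
\]
is the energy of finitely many springs and depends continuously on
$\bm\theta$. Within distance $r$ of the path, its gradient differs from
that of $V_i+\sum_l\theta_lV_{il}$ by $O(r^{3/2})$.

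Restrict $\bm\theta$ to the ball $|\bm\theta|\le r^{5/4}$. Then
$\bm z_{\bm\theta}$ stays within $O(r^{5/4})=o(r)$ of the cycle, so this
error bound holds on a tube of radius proportional to $r$ around
$\bm z_{\bm\theta}$. The constants of Appendix~A are uniform in
$\bm\theta$. For small $r$, the solution with springs therefore exists on
$[0,T]$ and stays within $O(r^{3/2})$ of $\bm z_{\bm\theta}$. Its mismatch
$\bm G(\bm\theta)$ is continuous, and \eqref{eq:mismatch} gives
\[
|\bm\theta-\bm G(\bm\theta)|=O(r^{5/2})+O(r^{3/2})<r^{5/4}.
\]
By Brouwer's theorem, $\bm\theta\mapsto\bm\theta-\bm G(\bm\theta)$ has a
fixed point in the ball. There $\bm G=\bm 0$, and the solution is
$T$-periodic because the system is autonomous. As $r\to0$, the interaction
tends to the cycle and the damping coefficient tends to $d>0$. For small
$r$ the payload moves, so \eqref{eq:cycle} gives a positive absorbed energy
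in each period. This proves Theorem~\ref{th:cycle}.

\end{document}
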